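# Multi-block Min-max Bilevel Optimization with Near-Optimal Dependence on the Number of Blocks and the Dual Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the sample complexity of multi-block min-max bilevel optimization with a nonconvex strongly concave upper level and strongly convex lower levels. Let $m$ be the number of blocks and $\kappa$ the condition number of the dual variables. The guarantee of Hu, Zhong and Yang (2022) for finding an $\epsilon$-stationary point requires order $m\kappa^3\epsilon^{-4}$ samples. With the same bounded-variance oracle, we show that the optimal complexity is

$$\widetilde\Theta\left(\frac{\kappa\min\{m,\kappa,\epsilon^{-2}\}}{\epsilon^4}+\frac{\kappa^2}{\epsilon^2}\right).$$

Thus the leading term grows linearly with the number of blocks until $m$ reaches $\min\{\kappa,\epsilon^{-2}\}$, and then stops growing. The upper bound needs neither smoothness of individual samples nor a bounded dual domain. The lower bound holds for all randomized algorithms. Its leading term exceeds the known single-block bound by the factor $\min\{m,\kappa,\epsilon^{-2}\}$.

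## 1 Introduction

The subject of this paper is the problem

$$
\begin{aligned}
&\min_{x\in\mathbb R^{d_x}}F(x):=\frac1m\sum_{i=1}^m\max_{\alpha_i\in\mathcal A}f_i(x,\alpha_i,y_i(x)) &&\text{(upper)}\\
&\text{s.t. } y_i(x)=\arg\min_{y\in\mathbb R^{d_y}}g_i(x,y),\quad i=1,\dots,m, &&\text{(lower)}
\end{aligned}\tag{1}
$$

where $\mathcal A$ is closed and convex, and $f_i,g_i$ are smooth expectations accessed through samples. Each $f_i$ is $L_f$-smooth and $\mu_f$-strongly concave in its dual variable, and each $g_i$ is strongly convex in $y$. We call $\kappa=L_f/\mu_f$ the *dual condition number*.

Hu, Zhong and Yang [1] introduced (1) to model multi-task AUC maximization. Their methods sample $I$ blocks and $B$ data points per block, and find an $\epsilon$-stationary point in $O(\max\{m/(IB),\,1/\min\{I,B\}\}\,\epsilon^{-4})$ iterations. The hidden constant grows at least cubically in $\kappa$. Indeed, their Theorems A.1 and B.1 require step sizes $\eta_2\lesssim B\epsilon^2/C_2$ and $\eta_0\lesssim I\eta_2/(m\sqrt{C_2})$, where $C_2\gtrsim\kappa^2$, and order $1/(\eta_0\epsilon^2)$ iterations. This amounts to at least order $m\kappa^3\epsilon^{-4}$ samples.

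The exponent of $\epsilon$ is optimal [16], so the question is how much of the factor $m\kappa^3$ is necessary. Both parameters can be large: $m$ counts tasks, and $\kappa$ is large whenever strong concavity comes from a weak regularizer. We show that they interact. Additional blocks are essentially free when the duals are well conditioned, while each block must be paid for when they are ill conditioned.

### 1.1 Related work

**Min-max bilevel optimization.** Gu et al. [2] treat an upper level that is linear in the dual variable. Yang et al. [3] give methods for the multi-block problem that avoid second derivatives. We keep the oracle of [1], which includes stochastic second derivatives of $g_i$.

**Stochastic nonconvex strongly concave min-max problems.** Inexact proximal point methods for these problems go back to [6]. With one block and no lower level, SAPD+ [7] has leading complexity $O(\kappa\epsilon^{-4})$. Stacking $m$ dual blocks then gives $O(m\kappa\epsilon^{-4})$ when there is no lower level. Zhou [8] and Zhang, Wu and Yang [9] recently proved $\Omega(\kappa\epsilon^{-4})$ for zero-respecting algorithms. Wu et al. [10] give sharp single-block bounds for the primal gradient with unrestricted queries. We claim no novelty for our lower bound at $m=1$. Finite-sum results such as [11] concern one shared dual variable and exact component gradients, which is a different model.

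**Multi-block bilevel optimization.** Without dual variables, variance reduction gives $O(m\epsilon^{-3})$ if the sampled derivatives are Lipschitz [4]. This assumption is not made in [1] or here. Also without dual variables, Hu et al. [5] use multilevel Monte Carlo to obtain $\widetilde O(\epsilon^{-4})$ for any number of lower problems. The idea of removing $m$ in this way is theirs. We determine its unavoidable price in the dual condition number.

**Techniques.** Our upper bound uses the randomized multilevel estimator of [12, 13] and recursive regularization [14]. Our lower bound uses chain functions and soft projection [15], and Bernoulli masking [16]. As in [8, 9], progress passes through a dual gradient of size $\epsilon/\sqrt\kappa$. Requiring many components for each step of a chain has a precedent in convex finite sums [17].

### 1.2 Our Contributions

Section 2 gives an algorithm for (1) with the complexity stated in the abstract. Section 3 proves a matching lower bound with no logarithmic loss. To our knowledge, it is the first lower bound for (1) that couples $m$ and $\kappa$. It shows in particular that the single-block rate $\kappa\epsilon^{-4}$ does not extend to many blocks. For $\kappa\le\epsilon^{-2}$ the comparison is as follows.

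| | $m\le\kappa$ | $m\ge\kappa$ |
|---|---|---|
| Samples required by the theorems of [1] | $m\kappa^3\epsilon^{-4}$ | $m\kappa^3\epsilon^{-4}$ |
| Single-block lower bounds [8, 9, 10] | $\Omega(\kappa\epsilon^{-4})$ | $\Omega(\kappa\epsilon^{-4})$ |
| **Theorems 2.9 and 3.4** | $\widetilde\Theta(m\kappa\epsilon^{-4})$ | $\widetilde\Theta(\kappa^2\epsilon^{-4})$ |

## 2 Proposed Algorithms and Convergence Analysis

**Notations.** Norms are Euclidean for vectors and spectral for matrices. We write $\mathbb B(z,r)$ for a closed ball, $\Pi_X$ for projection onto $X$, and $[n]=\{1,\dots,n\}$. An estimator $Z$ of $z$ has *bias* $\|\mathbb EZ-z\|$ and *MSE* $\mathbb E\|Z-z\|^2$. Its *cost* is its expected number of samples. Put

$$\phi_i(x,\alpha)=f_i(x,\alpha,y_i(x)),\qquad \alpha_i(x)=\arg\max_{\alpha\in\mathcal A}\phi_i(x,\alpha),\qquad F_i(x)=\phi_i(x,\alpha_i(x)).$$

**Definition 2.1.** A random point $\hat x$ is $\epsilon$-stationary if $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$.

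**Assumptions.** Conditions on $f_i$ are imposed on the feasible set $\mathbb R^{d_x}\times\mathcal A\times\mathbb R^{d_y}$.

**Assumption 2.2.** For every $i$:

- $f_i$ is $L_f$-smooth and $\mu_f$-strongly concave in $\alpha$, with $\mu_f\le L_f$, and $\|\nabla_xf_i\|,\|\nabla_yf_i\|\le C_f$.
- $g_i$ is $L_g$-smooth and $\mu_g$-strongly convex in $y$.
- $\nabla^2_{xy}g_i$ is $L_{gxy}$-Lipschitz and $\nabla^2_{yy}g_i$ is $L_{gyy}$-Lipschitz.

**Assumption 2.3.** A query consists of a block $i$ and a feasible point. Using one fresh sample, the oracle returns unbiased estimates of $\nabla f_i$, $\nabla_yg_i$, $\nabla^2_{xy}g_i$ and $\nabla^2_{yy}g_i$ at that point, each with variance at most $\sigma^2$.

**Assumption 2.4.** The initial points $x_0$, $y_i^0$ and $\alpha_i^0\in\mathcal A$ satisfy $F(x_0)-\inf F\le\Delta$ and $\frac1m\sum_i\omega_i\le1+D^2$, where

$$\omega_i:=1+\|y_i^0-y_i(x_0)\|^2+\|\alpha_i^0-\alpha_i(x_0)\|^2.$$

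These are the conditions of [1], whose bounds depend on the same initial errors. We omit their requirement that sampled Hessians be bounded below by $\mu_gI$, although our hard instances satisfy it.

We call $C_f,L_f,\mu_g,L_g,L_{gxy},L_{gyy},\sigma,\Delta,D>0$ the *fixed constants*. The symbols $\lesssim$, $O$ and $\Omega$ hide dependence on these only, and never on $m$, $\kappa$, $\epsilon$ or the dimensions. Throughout, $\epsilon\in(0,1]$ and $\mu=\mu_f$.

**Lemma 2.5.** There are $\ell\ge L_f$ and $G$, depending only on the fixed constants, such that $\phi_i$ is $\ell$-smooth and $\|\nabla_x\phi_i\|\le G$. Let $q=\ell/\mu=\Theta(\kappa)$ and $L_F=2\ell q$. Then $\alpha_i(\cdot)$ is $q$-Lipschitz, $\nabla F_i(x)=\nabla_x\phi_i(x,\alpha_i(x))$ is $L_F$-Lipschitz, and $F_i+\frac\ell2\|\cdot\|^2$ is convex.

So the negative curvature of $F$ does not grow with $\kappa$. For $\rho\ge2\ell$ define

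$$p_\rho(z)=\arg\min_x\Big\{F(x)+\frac\rho2\|x-z\|^2\Big\}\in\mathbb B(z,G/\rho).$$

**Batch schedule.** For an integer $b\ge1$ let

$$\Xi=3\kappa^2\epsilon^{-4},\quad \Lambda_b=\ln(b\,\Xi),\quad \Lambda=\ln(3\kappa/\epsilon),\quad J_b=\lceil\log_2(2\kappa b)\rceil.$$

For $\gamma\in(0,1]$, a loop with *schedule $(\gamma,b)$* runs $T=\lceil\Lambda_b/\gamma\rceil$ steps, with batch parameters

$$b_t=\lceil b(1-\gamma/2)^{T-1-t}\rceil,\qquad t=0,\dots,T-1.$$

**Multilevel estimator.** Let $Z(b)$, $b\ge1$, be a family of estimators of the same vector. Draw $j\ge1$ with $\Pr(j=k)=2^{-k}$ and, using independent runs of $Z$, set

$$\mathsf{ML}[Z](b,J)=Z(Jb)+\mathbf 1\{j\le J\}\,2^j\big(Z(2^jJb)-Z(2^{j-1}Jb)\big).\tag{2}$$

The difference is computed only if $j\le J$. This reduces the bound on the squared bias by the factor $2^J$, while the cost grows only by about $J^2$.

### 2.1 The Proposed Algorithms

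We use three estimators. Let $\Gamma=C_f/\mu_g$ and $\gamma_g=\mu_g/(4L_g)$.

**$\mathsf{Grad}_i(x,\alpha;b)$** estimates $\nabla\phi_i(x,\alpha)$. Both loops below use step size $1/(2L_g)$ and mini-batches from schedule $(\gamma_g,b)$.

1. Run SGD on $g_i(x,\cdot)$ from $y_i^0$ to obtain $\hat y$.
2. Run projected SGD from $0$ on $v\mapsto\frac12v^\top\nabla^2_{yy}g_i(x,\hat y)v-v^\top\nabla_yf_i(x,\alpha,\hat y)$ over $\mathbb B(0,\Gamma)$ to obtain $\hat v$.
3. Return the mean of $b$ sample estimates of $(\nabla_xf_i-\nabla^2_{xy}g_i\,\hat v,\ \nabla_\alpha f_i)$ at $(x,\alpha,\hat y)$.

**$\mathsf{DGrad}_i(x,\alpha;b)$** is the debiased version $\mathsf{ML}[\mathsf{Grad}_i(x,\alpha;\cdot)](b,J_1)$. It is needed because a dual update is $\kappa$ times more sensitive to squared bias than to variance.

**$\mathsf{Hyp}_i(x;b)$** estimates $\nabla F_i(x)$. It runs projected ascent on $\phi_i(x,\cdot)$ from $\alpha_i^0$, with step size $1/(2\ell)$ and schedule $(1/(4q),b)$. Step $t$ uses the dual part of $\mathsf{DGrad}_i(x,\cdot\,;b_t)$. At the last iterate $\hat\alpha$ it returns the primal part of $\mathsf{Grad}_i(x,\hat\alpha;b)$.

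We compute proximal points in two ways. The first updates a list of dual blocks together with $x$.

> **Algorithm 1.** Proximal step (v1). Input: $z,b$. Target: $p_{2\ell}(z)$.
>
> 1. If $m\le b$, set $n=m$ and $i_k=k$. Otherwise set $n=b$ and draw $i_1,\dots,i_n$ independently and uniformly from $[m]$.
> 2. Set $x=z$, $\alpha^{(k)}=\alpha^0_{i_k}$ for $k\in[n]$, and $\theta=1/(16q)$.
> 3. With schedule $(\theta/2,b)$, compute $(d_k^x,d_k^\alpha)=\mathsf{DGrad}_{i_k}(x,\alpha^{(k)};b_t)$ for all $k$, and update
> $$x\leftarrow\Pi_{\mathbb B(z,G/(2\ell))}\Big[x-\frac\theta\ell\Big(\frac1n\sum_kd_k^x+2\ell(x-z)\Big)\Big],\qquad \alpha^{(k)}\leftarrow\Pi_{\mathcal A}\Big[\alpha^{(k)}+\frac\theta\mu d_k^\alpha\Big].$$
> 4. Return $x$.

The second stores no block variables between primal updates.

> **Algorithm 2.** Proximal step (v2). Input: $z$, $b$, $\rho\in[2\ell,2L_F]$. Target: $p_\rho(z)$.
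>
> 1. Set $x=z$ and $\gamma=\rho/(24L_F)$.
> 2. With schedule $(\gamma,b)$, let $d$ be the mean of $\lceil\kappa\gamma b_t\rceil$ independent copies of $\mathsf{ML}[\mathsf{Hyp}_i(x;\cdot)](1,J_b)$, each with its own uniform $i\in[m]$, and update
> $$x\leftarrow\Pi_{\mathbb B(z,G/\rho)}\Big[x-\frac{d+\rho(x-z)}{6L_F}\Big].$$
> 3. Return $x$.

The main method first finds a point whose proximal point is nearly stationary. Since $F$ is only $O(\kappa)$-smooth, the point itself may still have a large gradient. A second phase with increasing regularization corrects this.

> **Algorithm 3.** Main method. Input: $K,B_1,B_2$.
>
> 1. Set $z_0=x_0$. For $k=0,\dots,K-1$, compute $z_{k+1}\approx p_{2\ell}(z_k)$ with $b=B_1$. Use Algorithm 1 if $\min\{m,\epsilon^{-2}\}\le\kappa\Lambda^2$, and Algorithm 2 otherwise.
> 2. Draw $\hat z_0$ uniformly from $z_0,\dots,z_{K-1}$, and set $S=\lceil\log_2q\rceil$.
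> 3. For $s=0,\dots,S$, set $\rho_s=2^{s+1}\ell$, compute $w_s\approx p_{\rho_s}(\hat z_s)$ by Algorithm 2 with $b=B_2$, and set $\hat z_{s+1}=(\hat z_s+w_s)/2$.
> 4. Return $w_S$.

### 2.2 Convergence Analysis

Take $K=\lceil32\ell\Delta/\epsilon^2\rceil$. Every primal projection ball used by Algorithm 3 then lies in

$$\mathcal X=\mathbb B\big(x_0,(K+2)G/(2\ell)\big),$$

whose radius is $O(\epsilon^{-2})$. We first bound the errors of the estimators. All proofs are in Appendix A.

**Lemma 2.6.** For $x\in\mathcal X$, $\alpha\in\mathcal A$ and integers $b\ge1$:

(a) $\mathsf{Grad}_i$ has MSE $O(\omega_i/b)$ and cost $O(b+\Lambda_b)$.

(b) $\mathsf{DGrad}_i$ has squared bias $O(\omega_i/(\kappa b))$, MSE $O(\omega_i/b)$ and cost $O(J_1^2b+\Lambda_b)$.

(c) $\mathsf{Hyp}_i$ has MSE $O(\kappa\omega_i/b)$ and cost $O(\kappa J_1^2(b+\Lambda_b^2))$.

The two proximal solvers reach the same accuracy at different costs. In the next two lemmas, $\mathbb B(z,G/\rho)\subset\mathcal X$, and $C_*$ depends only on the fixed constants.

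**Lemma 2.7.** With $\rho=2\ell$, the output of Algorithm 1 satisfies $\rho^2\,\mathbb E\|x-p_\rho(z)\|^2\le C_*/b$. Its cost is $O(\min\{m,b\}\,\kappa J_1^2(b+\Lambda_b^2))$.

**Lemma 2.8.** For every $\rho\in[2\ell,2L_F]$, the output of Algorithm 2 satisfies $\rho^2\,\mathbb E\|x-p_\rho(z)\|^2\le C_*/b$. Its cost is $O(\kappa^2J_1^2\Lambda_b^2(b+\Lambda_b))$.

These lemmas give the main upper bound.

**Theorem 2.9.** Under Assumptions 2.2–2.4, with suitable $B_1=O(\epsilon^{-2})$ and $B_2=O(J_1^2\epsilon^{-2})$, Algorithm 3 returns $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$. Its expected number of samples is

$$O\left(\frac{\kappa\ln^2(2\kappa)\,\min\{m,\ \kappa\Lambda^2,\ \epsilon^{-2}\}}{\epsilon^4}+\frac{\kappa^2\Lambda^7}{\epsilon^2}\right).\tag{3}$$

**Remark.** Bound (3), logarithms included, is always $O(m\kappa^3\epsilon^{-4})$. Up to logarithms, its leading term improves on [1] by a factor of at least $\kappa\max\{m,\kappa\}$. The improvement concerns the expected total number of samples. Unlike the methods of [1], Algorithm 3 has nested loops and growing batches.

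## 3 A Matching Lower Bound

We build a chain with $H=\Theta(\epsilon^{-2})$ levels. Each level has $n=\Theta(\min\{m,\kappa,\epsilon^{-2}\})$ hidden primal coordinates, and the next level opens only after more than a quarter of them have moved. Each coordinate must be found through the dual variable of a different block, at a cost of order $\kappa\epsilon^{-2}$ samples.

The difficulty is to keep every individual $f_i$ smooth as $n$ grows. We do this by sharing all nonlinear primal terms among the blocks. Only a bilinear term is private to a block. Its strength is of order $\sqrt{n/\kappa}$, which is why $n$ can be as large as $\kappa$.

### 3.1 The Hard Instances

Let $\kappa\ge2$, and let $\epsilon$ be small in terms of the fixed constants. Fix a smooth nondecreasing $\psi:\mathbb R\to[0,1]$ with $\psi=0$ on $(-\infty,1/4]$ and $\psi=1$ on $[1/2,\infty)$. For $v\in\mathbb R^n$ put

$$\Psi(v)=\psi\Big(\frac1n\sum_{k=1}^n\psi(v_k)\Big).$$

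By the chain rule, there is an absolute constant $c_0\ge1$ such that for every $n$,

$$\|\nabla\Psi\|\le c_0/\sqrt n,\qquad\|\nabla^2\Psi\|\le c_0/n.\tag{4}$$

**Parameters.** Set $\ell_0=L_f/(100c_0^2)$, $G_0=C_f/5$, $E=1600\epsilon^2/\ell_0$, and

$$H=\Big\lfloor\min\Big\{\frac\Delta E,\Big(\frac{G_0}{80c_0\epsilon}\Big)^2\Big\}\Big\rfloor,\qquad n=\min\{m,\lfloor\kappa\rfloor,H\},\qquad\lambda=\frac{40\epsilon}{\ell_0\sqrt n},$$

$$D_\alpha=\sqrt{E/\mu},\qquad R=\max\Big\{\frac{40G_0}{L_f},\frac{5G_0\lambda\sqrt{Hn}}\epsilon\Big\},\qquad p=\frac{2E\mu}{\sigma^2},\qquad Q=\Big\lfloor\frac{(H-1)n}{32p}\Big\rfloor.$$

For small $\epsilon$ we have $H\ge2$ and $p\le1/32$. Since $p=\Theta(\epsilon^2/\kappa)$,

$$Q=\Theta\big(\kappa\min\{m,\kappa,\epsilon^{-2}\}\,\epsilon^{-4}\big).\tag{5}$$

**Objective.** Give each block a type $k(i)\in[n]$, so that each type has at least $\lfloor m/n\rfloor\ge m/(2n)$ blocks. For a large integer $M$, index primal coordinates by $[H]\times[n]\times[M]$ and dual coordinates by $[H]\times[M]$. Let

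$$\mathcal A=\{\alpha\ge0:\|\alpha\|\le D_\alpha\}.$$

An instance is specified by indices $\pi_{jk}\in[M]$ for $(j,k)\in[H]\times[n]$, with $\pi_{1k}=1$. For a primal vector $w$ and a dual vector $\alpha$, write

$$u_{jk}=w_{(j,k,\pi_{jk})}/\lambda,\qquad a_{jk}=\alpha_{(j,\pi_{jk})}/D_\alpha,\qquad\Psi_j=\Psi(u_{j1},\dots,u_{jn}),\qquad\Psi_0=1,$$

$$\bar f_k(w,\alpha)=E\sum_{j=1}^H\big[(a_{jk}-1)\Psi_{j-1}-a_{jk}u_{jk}\big].$$

We evaluate these at $w=\varrho(x):=x/\sqrt{1+\|x\|^2/R^2}$ and define

$$f_i(x,\alpha,y)=\bar f_{k(i)}(\varrho(x),\alpha)-\frac\mu2\|\alpha\|^2+4G_0\sqrt{R^2+\|x\|^2},\qquad g_i(x,y)=\frac{\mu_g}2y^2.$$

The initial points are $x_0=0$, $y_i^0=0$ and $\alpha_i^0=D_\alpha\mathbf e_{(1,1)}$, where $\mathbf e_{(1,1)}$ is a coordinate vector. They do not depend on $\pi$.

**Oracle.** Derivatives of $g_i$ are exact. For a small $\tau\in(0,1/4]$, take a smooth function $r$ with $r(t)=t$ on $[-\tau,\tau]$, $|r|\le2\tau$ and $|r'|\le1$. Put

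$$\chi_j=\Psi_{j-1}\prod_{l=j}^H(1-\Psi_l).$$

A sample is a pair of independent Bernoulli variables $\xi,\xi'$ with means $p$ and $p'=1/(16(Q+1))$. For a block of type $k$, the oracle returns the gradient of

$$f_i(\cdot\,;\xi,\xi')=f_i+\Big(\frac\xi p-1\Big)\underbrace{E\sum_jr(a_{jk})\chi_j}_{U}-\Big(\frac{\xi'}{p'}-1\Big)\underbrace{E\sum_jr(a_{jk})r(u_{jk})}_{U'}.\tag{6}$$

The term $U$ masks the dual signal at the current level. The term $U'$ prevents the bilinear coupling from exposing hidden indices to dense queries.

### 3.2 Complexity Analysis

The analysis has three steps, proved in Appendix B.

**Lemma 3.1.** There is $\tau>0$, independent of $M$ and $\pi$, for which every instance above satisfies Assumptions 2.2–2.4.

**Lemma 3.2.** If $\Psi_H<1$ at $\varrho(x)$, then $\|\nabla F(x)\|\ge4\epsilon$.

**Lemma 3.3.** Let $M\ge16(Q+1)(R^2/\lambda^2+1)/\tau^2$, and let the $\pi_{jk}$ with $j\ge2$ be independent and uniform. For every randomized algorithm, with probability at least $3/4$, either it makes more than $Q$ queries or its output has $\Psi_H=0$.

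**Theorem 3.4.** For any values of the fixed constants with $\mu_g\le L_g$, there are $c,\epsilon_0>0$ such that the following holds for all $m\ge1$, $\kappa\ge2$ and $\epsilon\le\epsilon_0$. If a randomized algorithm returns an $\epsilon$-stationary point on every instance satisfying Assumptions 2.2–2.4, then on some such instance its expected number of samples is at least

$$c\left(\frac{\kappa\min\{m,\kappa,\epsilon^{-2}\}}{\epsilon^4}+\frac{\kappa^2}{\epsilon^2}\right).$$

**Remark.** Theorems 2.9 and 3.4 agree up to powers of $\ln(3\kappa/\epsilon)$, uniformly in $m$. The hard instances have trivial lower problems. Hence, for fixed lower-level conditioning, the bilevel structure adds at most logarithmic factors to the worst-case complexity.

## 4 Conclusion and Future Work

We have characterized the joint dependence of the sample complexity of (1) on $m$, $\kappa$ and $\epsilon$, up to logarithms. We have not optimized the dependence on the lower-level condition number. The lower bound uses high-dimensional primal and dual variables, so scalar duals, as in AUC maximization, may allow faster rates. It also remains open whether a single-loop method attains (3).

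## A Convergence Analysis of Algorithm 3

We prove Theorem 2.9 with explicit parameters.

**Theorem A.1.** Let $K=\lceil32\ell\Delta/\epsilon^2\rceil$, $B_1=\lceil8C_*/\epsilon^2\rceil$ and $B_2=\lceil4C_*(S+1)^2/\epsilon^2\rceil$. Then $\mathbb E\|\nabla F(w_S)\|^2\le\epsilon^2$, and the cost of Algorithm 3 is bounded by (3).

Three auxiliary lemmas are used to prove Lemmas 2.6–2.8.

**Lemma A.2.** Let $P$ be $L$-smooth and $\lambda$-strongly convex on a closed convex set $X$, with minimizer $w^*$ over $X$. Let $w\in X$, $\eta\le1/(2L)$ and $w^+=\Pi_X(w-\eta d)$. Then

$$\|w^+-w^*\|^2\le\|w-w^*\|^2-2\eta\langle d,w-w^*\rangle+2\eta\big(P(w)-P(w^*)\big)+2\eta^2\|d-\nabla P(w)\|^2.\tag{7}$$

If $d$ estimates $\nabla P(w)$ with bias $\beta$ and MSE $\nu$, then

$$\mathbb E\|w^+-w^*\|^2\le\Big(1-\frac{\eta\lambda}2\Big)\|w-w^*\|^2+\frac{2\eta\beta^2}\lambda+2\eta^2\nu.\tag{8}$$

**Lemma A.3.** Schedule $(\gamma,b)$ satisfies $b_t\le b$ and $\sum_tb_t\le T+2b/\gamma$. If nonnegative numbers $\delta_t$ satisfy $\delta_{t+1}\le(1-\gamma)\delta_t+\gamma V/b_t$, then $\delta_T\le(\delta_0/\Xi+2V)/b$.

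**Lemma A.4.** Suppose that $Z(b')$ has MSE at most $V/b'$ and cost at most $A(b'+W)$ for all $b'\le2^JJb$. Then (2) has squared bias at most $2^{-J}V/b$, MSE at most $14V/b$, and cost at most $3A(J^2b+W)$.

*Proof of Theorem A.1.* Define $\mathcal G_\rho(z)=\rho(z-p_\rho(z))=\nabla F(p_\rho(z))$. This map is $\rho$-Lipschitz for $\rho\ge2\ell$. To see this, let $d_p$ and $d_g$ be the differences of $p_\rho$ and $\mathcal G_\rho$ between $z$ and $z'$. Lemma 2.5 gives $\langle d_p,d_g\rangle\ge-\ell\|d_p\|^2$, so

$$\|z-z'\|^2=\|d_p+d_g/\rho\|^2\ge(1-2\ell/\rho)\|d_p\|^2+\|d_g\|^2/\rho^2\ge\|d_g\|^2/\rho^2.$$

*First phase.* Let $\rho=2\ell$ and $\mathcal M(z)=\min_x\{F(x)+\frac\rho2\|x-z\|^2\}$. By Danskin's theorem, $\nabla\mathcal M=\mathcal G_\rho$. Smoothness and completing the square give

$$\mathcal M(z_{k+1})\le\mathcal M(z_k)-\frac1{2\rho}\|\mathcal G_\rho(z_k)\|^2+\frac\rho2\|z_{k+1}-p_\rho(z_k)\|^2.$$

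Sum over $k$, and use $\inf F\le\mathcal M\le F$ together with Lemma 2.7 or 2.8. This yields

$$\mathbb E\|\mathcal G_{2\ell}(\hat z_0)\|^2\le\frac{4\ell\Delta}K+\frac{C_*}{B_1}\le\frac{\epsilon^2}4.$$

*Second phase.* Put $p_s=p_{\rho_s}(\hat z_s)$ and $z'=(\hat z_s+p_s)/2$. Since $\nabla F(p_s)+\rho_{s+1}(p_s-z')=0$, we have $p_{\rho_{s+1}}(z')=p_s$. Therefore

$$\|\nabla F(p_{s+1})-\nabla F(p_s)\|\le\rho_{s+1}\|\hat z_{s+1}-z'\|=\rho_s\|w_s-p_s\|.$$

Also $L_F\le\rho_S\le2L_F$, so $\|\nabla F(w_S)-\nabla F(p_S)\|\le\rho_S\|w_S-p_S\|$. Minkowski's inequality and Lemma 2.8 give

$$\big(\mathbb E\|\nabla F(w_S)\|^2\big)^{1/2}\le\frac\epsilon2+(S+1)\sqrt{C_*/B_2}\le\epsilon.$$

*Cost.* Each of $J_1$, $S+1$, $\Lambda_{B_1}$ and $\Lambda_{B_2}$ is $O(\Lambda)$. Let $\bar n=\min\{m,\epsilon^{-2}\}$.

- If $\bar n\le\kappa\Lambda^2$, the first phase costs $O(\bar n\kappa J_1^2(\epsilon^{-4}+\Lambda^2\epsilon^{-2}))=O(\bar n\kappa J_1^2\epsilon^{-4}+\kappa^2\Lambda^6\epsilon^{-2})$.
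- Otherwise it costs $O(\kappa^2J_1^2\Lambda^2\epsilon^{-4}+\kappa^2\Lambda^5\epsilon^{-2})$.

The second phase costs $O((S+1)\kappa^2J_1^2\Lambda^2(B_2+\Lambda))=O(\kappa^2\Lambda^7\epsilon^{-2})$. Adding these proves (3). ∎

### A.1 Proof of Lemma 2.5

Define

$$v_i(x,\alpha,y)=[\nabla^2_{yy}g_i]^{-1}\nabla_yf_i,\qquad h_i(x,\alpha,y)=(\nabla_xf_i-\nabla^2_{xy}g_i\,v_i,\ \nabla_\alpha f_i).$$

Then $\|v_i\|\le\Gamma$. The identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$ shows that $v_i$ is Lipschitz with constant $L_v=(L_f+L_{gyy}\Gamma)/\mu_g$. Hence $h_i$ is Lipschitz with constant $L_h=L_f+L_{gxy}\Gamma+L_gL_v$.

By implicit differentiation, $y_i(\cdot)$ is $(L_g/\mu_g)$-Lipschitz and $\nabla\phi_i(x,\alpha)=h_i(x,\alpha,y_i(x))$. So we may take $\ell=L_h(1+L_g/\mu_g)$ and $G=C_f(1+L_g/\mu_g)$.

Adding the optimality conditions for $\alpha_i(x)$ and $\alpha_i(x')$ gives $\mu\|\alpha_i(x)-\alpha_i(x')\|\le\ell\|x-x'\|$. Danskin's theorem gives the formula for $\nabla F_i$, whose Lipschitz constant is at most $\ell(1+q)\le L_F$. Finally, $F_i+\frac\ell2\|\cdot\|^2$ is a maximum of convex functions. ∎

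### A.2 Proof of Lemma A.2

The projection satisfies

$$\|w^+-w^*\|^2\le\|w-w^*\|^2-\|w^+-w\|^2-2\eta\langle d,w-w^*\rangle-2\eta\langle d,w^+-w\rangle.$$

Smoothness and $P(w^+)\ge P(w^*)$ give

$$-\langle\nabla P(w),w^+-w\rangle\le P(w)-P(w^*)+\tfrac L2\|w^+-w\|^2.$$

Young's inequality gives

$$-2\eta\langle d-\nabla P(w),w^+-w\rangle\le2\eta^2\|d-\nabla P(w)\|^2+\tfrac12\|w^+-w\|^2.$$

Since $\eta L\le1/2$, these three inequalities imply (7). For (8), take expectations and use

$$\langle\nabla P(w),w-w^*\rangle\ge P(w)-P(w^*)+\tfrac\lambda2\|w-w^*\|^2,\qquad2\beta\|w-w^*\|\le\tfrac\lambda2\|w-w^*\|^2+\tfrac{2\beta^2}\lambda.\qquad∎$$

### A.3 Proof of Lemma A.3

The bounds on $b_t$ follow from the definition and a geometric sum. Since $1-\gamma\le(1-\gamma/2)^2$,

$$\delta_T\le e^{-\gamma T}\delta_0+\frac{\gamma V}b\sum_{s\ge0}\frac{(1-\gamma)^s}{(1-\gamma/2)^s}\le\frac{\delta_0}{b\,\Xi}+\frac{2V}b.\qquad∎$$

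### A.4 Proof of Lemma A.4

The mean of (2) telescopes to $\mathbb EZ(2^JJb)$, which gives the bias bound. The difference at level $k$ has second moment at most $6V/(2^kJb)$. So the MSE is at most

$$\frac{2V}{Jb}+2\sum_{k=1}^J2^k\frac{6V}{2^kJb}\le\frac{14V}b.$$

The cost is at most $A(Jb+W)+\sum_{k=1}^J2^{-k}A(\frac32\,2^kJb+2W)\le3A(J^2b+W)$. ∎

### A.5 Proof of Lemma 2.6

For $x\in\mathcal X$, the Lipschitz continuity of $y_i(\cdot)$ and $\alpha_i(\cdot)$ gives

$$\|y_i^0-y_i(x)\|^2+\|\alpha_i^0-\alpha_i(x)\|^2\lesssim\omega_i\,\Xi.\tag{9}$$

(a) Both loops use conditionally unbiased gradients. Their variances at step $t$ are at most $\sigma^2/b_t$ and $2\sigma^2(1+\Gamma^2)/b_t$. The second loop has minimizer $v_i(x,\alpha,\hat y)\in\mathbb B(0,\Gamma)$. By (8), (9) and Lemma A.3,

$$\mathbb E\|\hat y-y_i(x)\|^2\lesssim\omega_i/b,\qquad\mathbb E\|\hat v-v_i(x,\alpha,\hat y)\|^2\lesssim1/b.$$

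Given $\hat y$ and $\hat v$, the output has variance $O(1/b)$. Its conditional mean is within $L_g\|\hat v-v_i(x,\alpha,\hat y)\|+L_h\|\hat y-y_i(x)\|$ of $\nabla\phi_i(x,\alpha)$. This proves the MSE bound, and Lemma A.3 gives the cost.

(b) Apply Lemma A.4 to (a). Here $2^{J_1}\ge\kappa$, and $\Lambda_{b'}\lesssim\Lambda_b$ for $b'\le2^{J_1}J_1b$.

(c) Let $\delta_t$ be the mean squared distance from the $t$-th dual iterate to $\alpha_i(x)$, and let $\gamma=1/(4q)$. By (8) and (b),

$$\delta_{t+1}\le(1-\gamma)\delta_t+O\Big(\frac{\omega_i}{\mu\kappa b_t}+\frac{\omega_i}{b_t}\Big)=(1-\gamma)\delta_t+\frac{\gamma\,O(\kappa\omega_i)}{b_t},$$

because $\mu\kappa=L_f$. Lemma A.3 and (9) give $\delta_T\lesssim\kappa\omega_i/b$. The MSE bound follows from (a) and the $\ell$-smoothness of $\phi_i$. Since $T\lesssim\kappa\Lambda_b$, the cost is $O(J_1^2(T+\kappa b)+T\Lambda_b)=O(\kappa J_1^2(b+\Lambda_b^2))$. ∎

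### A.6 Proof of Lemma 2.7

Let $\bar x$ minimize the $\ell$-strongly convex function $\frac1n\sum_kF_{i_k}+\ell\|\cdot-z\|^2$. Then $\bar x\in\mathbb B(z,G/(2\ell))$. With $p=p_{2\ell}(z)$,

$$\ell\|\bar x-p\|\le\Big\|\frac1n\sum_k\nabla F_{i_k}(p)-\nabla F(p)\Big\|.$$

The right side is zero if $m\le b$, and otherwise has second moment at most $G^2/b$. It remains to bound the distance from the output to $\bar x$.

Condition on the list of blocks. Put $\bar\omega=\frac1n\sum_k\omega_{i_k}$, $\bar\alpha^{(k)}=\alpha_{i_k}(\bar x)$, and

$$\mathcal L(x,\boldsymbol\alpha)=\frac1n\sum_k\phi_{i_k}(x,\alpha^{(k)})+\ell\|x-z\|^2,\qquad\delta=\ell\|x-\bar x\|^2+\frac\mu n\sum_k\|\alpha^{(k)}-\bar\alpha^{(k)}\|^2.$$

Consider one step. Let $e_k=(e_k^x,e_k^\alpha)$ be the error of the $k$-th gradient estimate, with conditional bias $\beta_k$ and MSE $\nu_k$.

Apply (7) to the primal update with the $3\ell$-smooth function $\mathcal L(\cdot,\bar{\boldsymbol\alpha})$, whose minimizer is $\bar x$. Apply it to the $k$-th dual update with $-\phi_{i_k}(\bar x,\cdot)$. The step sizes are admissible, since $\theta/\ell\le1/(6\ell)$ and $\theta/\mu=1/(16\ell)$. Add the inequalities with weights $\ell$ and $\mu/n$. Besides $\delta$, the right side has four groups of terms.

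1. The function values sum to $2\theta[\mathcal L(x,\bar{\boldsymbol\alpha})-\mathcal L(\bar x,\boldsymbol\alpha)]$.

2. By strong convexity in $x$ and strong concavity in $\boldsymbol\alpha$, the inner products with the exact gradients at $(x,\boldsymbol\alpha)$ sum to at most $-2\theta[\mathcal L(x,\bar{\boldsymbol\alpha})-\mathcal L(\bar x,\boldsymbol\alpha)]-\theta\delta$.

3. By Young's inequality and $\mu\le\ell$, the inner products with the errors have conditional mean at most $\frac\theta4\delta+\frac{4\theta}{\mu n}\sum_k\beta_k^2$.

4. By $\ell$-smoothness, the squared terms sum to at most
$$\frac{4\theta^2}{\ell n}\sum_k\big(\ell^2\|\alpha^{(k)}-\bar\alpha^{(k)}\|^2+\|e_k^x\|^2\big)+\frac{4\theta^2}{\mu n}\sum_k\big(\ell^2\|x-\bar x\|^2+\|e_k^\alpha\|^2\big)\le4\theta^2q\,\delta+\frac{4\theta^2}{\mu n}\sum_k\|e_k\|^2.$$

The function values cancel, and $4\theta^2q=\theta/4$. By Lemma 2.6(b),

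$$\mathbb E\delta^+\le\Big(1-\frac\theta2\Big)\delta+\frac{4\theta}{\mu n}\sum_k(\beta_k^2+\theta\nu_k)\le\Big(1-\frac\theta2\Big)\delta+\frac{\theta\,O(\bar\omega)}{b_t}.$$

Initially $\delta\lesssim\bar\omega\,\Xi$ by (9). Lemma A.3 gives a final expected value $O(\bar\omega/b)$, and $\mathbb E\bar\omega\le1+D^2$. This proves the accuracy bound. Since $T\lesssim\kappa\Lambda_b$, the cost is $O(n\sum_t(J_1^2b_t+\Lambda_b))=O(n\kappa J_1^2(b+\Lambda_b^2))$. ∎

### A.7 Proof of Lemma 2.8

Apply Lemma A.4 to Lemma 2.6(c), and average over $i$. We have $\|\nabla F_i\|\le G$, $2^{J_b}\ge\kappa b$, $J_b\lesssim\Lambda_b$, and $\Lambda_{b'}\lesssim\Lambda_b$ for $b'\le2^{J_b}J_b$. Hence one copy estimates $\nabla F(x)$ with squared bias $O(1/b)$, variance $O(\kappa)$ and cost $O(\kappa J_1^2\Lambda_b^2)$. The mean $d$ therefore has $\beta^2\lesssim1/b_t$ and $\nu\lesssim1/(\gamma b_t)$.

The proximal objective is $(\rho/2)$-strongly convex and $3L_F$-smooth. The step size $\eta=1/(6L_F)$ satisfies $\eta\rho=4\gamma$. For $\delta_t=\rho^2\,\mathbb E\|x_t-p_\rho(z)\|^2$, inequality (8) gives

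$$\delta_{t+1}\le(1-\gamma)\delta_t+16\gamma\beta^2+32\gamma^2\nu\le(1-\gamma)\delta_t+O(\gamma/b_t).$$

Since $\delta_0\le G^2$, Lemma A.3 proves the accuracy bound. Finally, $\gamma\ge1/(24q)$, so the total number of copies is at most $T+\kappa\gamma(T+2b/\gamma)\lesssim\kappa(b+\Lambda_b)$. ∎

## B Analysis of the Lower Bound

*Proof of Theorem 3.4.* It suffices to prove the two terms separately.

*First term.* Suppose that the algorithm has cost at most $Q/8$ on every instance of Section 3.1, and draw $\pi$ at random. By Markov's inequality and Lemma 3.3, the output has $\Psi_H=0$ with probability at least $5/8$. Lemma 3.2 gives $\mathbb E\|\nabla F(\hat x)\|\ge5\epsilon/2$. So the algorithm fails for some fixed $\pi$, which is a valid instance by Lemma 3.1. Now apply (5).

*Second term.* Take scalar variables, the same $g_i$, and zero initial points. With $L=L_f/2$, let $\mathcal A=[-C_f/L,C_f/L]$ and, for all $i$,

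$$f_i(x,\alpha,y)=L\alpha(x-\vartheta)-\frac\mu2\alpha^2,\qquad\vartheta=\pm\frac{4\mu\epsilon}{L^2}.$$

A sample replaces $\vartheta$ by $\xi\vartheta/p_0$, where $\xi$ is Bernoulli with mean $p_0=L^2\vartheta^2/\sigma^2=64\epsilon^2/(\kappa\sigma)^2$. We have $F\ge0$, $F(0)\le8\mu\epsilon^2/L^2$ and $|\alpha_i(0)|\le4\epsilon/L$. So Assumptions 2.2–2.4 hold for small $\epsilon$. Moreover,

$$|F'(x)|=\min\{C_f,\ L^2|x-\vartheta|/\mu\},$$

which, for every $x$, is at least $4\epsilon$ for one of the two signs.

Let $Q_0=\lfloor1/(8p_0)\rfloor=\Theta(\kappa^2\epsilon^{-2})$, and suppose that the cost is at most $Q_0/8$ for both signs. With probability at least $3/4$, the first $Q_0$ Bernoulli variables vanish and the algorithm stops within $Q_0$ queries. Neither this event nor the output on it depends on the sign. Averaging over the signs gives $\mathbb E|F'(\hat x)|\ge\frac34\cdot2\epsilon>\epsilon$, a contradiction. ∎

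### B.1 Proof of Lemma 3.1

The parameters satisfy

$$\frac E{\lambda\sqrt n}=40\epsilon,\qquad\frac E{n\lambda^2}=\ell_0,\qquad\frac E{\lambda D_\alpha}=\sqrt{n\ell_0\mu}\le\frac{L_f}{10c_0},$$

where the inequality uses $n\le\kappa$.

*Smoothness and Lipschitz continuity.* On $\mathcal A$ we have $0\le a_{jk}\le1$ and $\sum_ja_{jk}^2\le1$. Different $\Psi_j$ depend on disjoint coordinates. By (4) and $n\le H$,

$$\|\nabla_w\bar f_k\|\le\frac E\lambda\big(c_0\sqrt{H/n}+1\big)\le80c_0\epsilon\sqrt H\le G_0,\tag{10}$$

$$\|\nabla^2_{ww}\bar f_k\|\le c_0\ell_0\le\frac{L_f}{100},\qquad\|\nabla^2_{w\alpha}\bar f_k\|\le\frac{(c_0+1)E}{\lambda D_\alpha}\le\frac{L_f}5,\qquad\nabla^2_{\alpha\alpha}\bar f_k=0.$$

With $t=\sqrt{1+\|x\|^2/R^2}$, direct differentiation gives

$$\nabla\varrho=\frac1t\Big(I-\frac{\varrho\varrho^\top}{R^2}\Big),\qquad\|\nabla\varrho\|\le1,\qquad\|\nabla^2\varrho\|\le\frac6R,\qquad\nabla\sqrt{R^2+\|x\|^2}=\frac\varrho R.\tag{11}$$

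Hence $\|\nabla_xf_i\|\le5G_0=C_f$, and

$$\|\nabla^2f_i\|\le\frac{L_f}{100}+\frac{L_f}5+\mu+\frac{10G_0}R\le L_f.$$

Also $\nabla^2_{\alpha\alpha}f_i=-\mu I$. The conditions on $g_i$ are immediate.

*Initialization.* At $x=0$ all $u_{jk}$ vanish and $\Psi_j=0$ for $j\ge1$. Thus $\alpha_i(0)=\alpha_i^0$ and $F(0)=4G_0R-E/2$. Taking $\alpha=0$ shows that $F\ge4G_0R-EH$ everywhere. The initial gap is at most $EH\le\Delta$.

*Variance.* The oracle (6) is unbiased, with variance at most $\|\nabla U\|^2/p+\|\nabla U'\|^2/p'$. The nonnegative numbers

$$\chi_j=\prod_{l=j}^H(1-\Psi_l)-\prod_{l=j-1}^H(1-\Psi_l)$$

sum to at most one. Therefore $\|\nabla_\alpha U\|^2/p\le E^2/(D_\alpha^2p)=\sigma^2/2$. Every term of $\nabla_xU$ and $\nabla U'$ contains an undifferentiated factor $r$. Their norms are thus at most $C\tau$, where $C$ does not depend on $\tau$, $M$, $\pi$ or the query. A sufficiently small $\tau$ makes the total variance at most $\sigma^2$. ∎

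### B.2 Proof of Lemma 3.2

Let $s_k\in\mathbb R^H$ have entries $\max\{\Psi_{j-1}-u_{jk},0\}$. For a block of type $k$, the dual maximizer vanishes outside its hidden coordinates. Its normalized hidden coordinates are

$$a_k^*=s_k/\max\{1,\|s_k\|\}.$$

Let $j_0\ge1$ be the first level with $\Psi_{j_0}<1$. Then $\Psi_{j_0-1}=1$, and more than $n/2$ types have $u_{j_0k}<1/2$. For these types $\|a_k^*\|\ge1/2$. Let $d$ be the primal vector with entries $a^*_{jk}$ at $(j,k,\pi_{jk})$ and zeros elsewhere. Then $\|d\|^2\ge n/8$.

Put $\bar g=\frac1m\sum_i\nabla_w\bar f_{k(i)}(\varrho(x),\alpha_i(x))$. The function $\Psi$ is nondecreasing in each coordinate, and its coefficients $a^*_{jk}-1$ are nonpositive. Each type has weight at least $1/(2n)$. Consequently

$$\bar g_{(j,k,\pi_{jk})}\le-\frac E{2n\lambda}a^*_{jk},\qquad\langle\bar g,d\rangle\le-\frac E{2n\lambda}\|d\|^2.$$

By Danskin's theorem, (10) and (11),

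$$\nabla F(x)=\frac{\bar g}t+c'\frac\varrho R,\qquad c'=4G_0-\frac{\langle\varrho,\bar g\rangle}{tR}\in[3G_0,5G_0].$$

If $\|x\|\ge R$, then $t\ge\sqrt2$ and $\|\varrho\|\ge R/\sqrt2$. So $\|\nabla F(x)\|\ge\sqrt2G_0\ge4\epsilon$ by (10).

If $\|x\|<R$, then $t\le\sqrt2$. Whenever $a^*_{jk}>0$ we have $u_{jk}<1$, so $\langle\varrho,d\rangle\le\lambda\sqrt{Hn}\,\|d\|$. Thus

$$\|\nabla F(x)\|\ge-\frac{\langle\nabla F(x),d\rangle}{\|d\|}\ge\frac E{8\lambda\sqrt n}-\frac{5G_0\lambda\sqrt{Hn}}R\ge5\epsilon-\epsilon.\qquad∎$$

### B.3 Proof of Lemma 3.3

We couple the first $Q$ queries of the true run with a simulated run. Both use the same $\pi$, the same Bernoulli variables and the same internal randomness.

*The simulation.* The simulator keeps a set of revealed pairs $(j,k)$ and an active level $j^*$. Initially level 1 is revealed and $j^*=2$. It handles a query of type $k$ as follows.

1. If $\xi=1$ and $j^*\le H$, it reveals $(j^*,k)$.
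2. It returns the gradient of (6) with $\xi'=0$, after replacing $u_{jk'}$ and $a_{jk'}$ by the constant zero for every unrevealed pair $(j,k')$. The two norm terms in $f_i$ are unchanged.
3. If more than $n/4$ pairs of the active level are now revealed, it reveals the whole level and increases $j^*$ by one.

Before each query, all levels below $j^*$ are revealed. At most $n/4$ pairs of level $j^*$ are revealed, and none above it. The simulated history depends on $\pi$ only through its revealed entries. Conditionally on that history and those entries, the unrevealed indices are independent and uniform.

*Hidden coordinates stay small.* Call a simulated query of type $k$ *bad* if some pair $(j,k')$ that was unrevealed before the query has $|u_{jk'}|\ge\tau$, or has $k'=k$ and $|a_{jk}|\ge\tau$. Define a bad output in the same way, using only the condition on $u$.

At most $R^2/(\lambda\tau)^2$ coordinates of $\varrho(x)/\lambda$, and at most $1/\tau^2$ coordinates of $\alpha/D_\alpha$, have magnitude at least $\tau$. So each query, and the output, is bad with conditional probability at most

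$$\frac{R^2/\lambda^2+1}{\tau^2M}\le\frac1{16(Q+1)}.$$

With probability at least $7/8$, nothing is bad and the first $Q$ values of $\xi'$ all vanish.

*The two runs agree on this event.* We argue by induction over queries, and compare the true and simulated sample functions near the current query. All previously unrevealed $u_{jk'}$ have magnitude below $\tau\le1/4$ in a neighborhood. In both functions, $\Psi_j$ therefore vanishes there for all $j\ge j^*$. The $\Psi_j$ with $j<j^*$ involve only revealed pairs. Hence all $\Psi_j$ and $\chi_j$ agree, and $\chi_j=\Psi_{j-1}$ for $j\ge j^*$.

It remains to consider a pair $(j,k)$ of the queried type that is still unrevealed after step 1. Since $r$ is the identity near both of its coordinates, the remaining terms involving this pair sum to

$$E\Big[a_{jk}\Psi_{j-1}-a_{jk}u_{jk}+\Big(\frac\xi p-1\Big)a_{jk}\Psi_{j-1}+a_{jk}u_{jk}\Big]=\frac{E\xi}p\,a_{jk}\Psi_{j-1}.$$

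This is zero if $\xi=0$. If $\xi=1$, then $j>j^*$, so $\Psi_{j-1}=0$. The two sample functions thus coincide near the query, and so do the answers.

*Progress is slow.* Completing levels $2,\dots,H$ requires more than $(H-1)n/4$ queries with $\xi=1$. The expected number of these among the first $Q$ queries is at most $pQ\le(H-1)n/32$. By Markov's inequality, all levels are completed with probability at most $1/8$.

Thus, with probability at least $3/4$, the runs agree, nothing is bad, and at most $n/4$ pairs of level $H$ are revealed. On this event, any output produced within $Q$ queries has $\Psi_H=0$. ∎
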